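# Accelerated Proximal Decomposition with Arbitrarily Varying Proximal Matrices: Upper and Lower Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Huang and Liu proved the convergence, without a rate, of two parallel decomposition methods whose proximal matrices $D_k$ change at every iteration. We keep their subproblems and redesign the explicit steps. Suppose that the convex program has a saddle point, let $C$ be its constraint matrix, and let bounds $a_k\ge\|D_k\|$ and $b_k\ge\|CD_k^{-1}C^T\|$ be available at iteration $k$. For every sequence of positive definite matrices, our method reduces the KKT residual to $\varepsilon$ times the initial distance to the solution set within $N$ iterations if
$$\sum_{k=1}^N\frac{\varepsilon}{\sqrt{(a_k+\varepsilon)(b_k+\varepsilon)}}\ge1+\pi .$$
If this sum is below $1/2$, no deterministic method using the same subproblems can certify that accuracy for all such data in all dimensions. For bounded $a_k,b_k$, our iteration count is worst-case optimal up to a factor tending to one as $\varepsilon\to0$. A restarted method converges to a primal-dual solution under a divergent-series condition on the extreme eigenvalues of $D_k$, which admits unbounded condition numbers.

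**Keywords** Separable convex programming · Parallel splitting · Variable metric · Prediction-correction method · Oracle complexity

**Mathematics Subject Classification** 90C25 · 90C60 · 65K05

## 1 Introduction

We study the separable convex program
$$\min\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=c,\tag{1.1}$$
where $f$ and $g$ are closed proper convex functions on Euclidean spaces. The problem of Huang and Liu [8] is the case $B=-I$, $c=0$. Put $z=(x,y)$, $\theta(z)=f(x)+g(y)$ and $C=[A,B]$. The Lagrangian is $\theta(z)+\langle\lambda,Cz-c\rangle$, and $\mathcal W^*$ denotes the set of its saddle points $w=(z,\lambda)$. Given a starting point $w^0$, let $d_0=\operatorname{dist}(w^0,\mathcal W^*)$. We call $(z,\lambda,q)$ an *$\varepsilon$-solution* if
$$q\in\partial\theta(z),\qquad \|(q+C^T\lambda,\ c-Cz)\|\le\varepsilon d_0 .\tag{1.2}$$

The methods of Chen and Teboulle [2] and He [7] update $x$ and $y$ in parallel. Huang and Liu combined them into two prediction-correction methods, whose subproblems are proximal steps for $\theta$ with a block diagonal matrix $D_k$. Their main results [8, Theorems 3.2 and 3.5] state global convergence. An attractive feature, shared by the later warped proximal iterations [1], is that consecutive matrices need not be related. However, no rate is obtained, and the proof tacitly uses uniform bounds on the matrices (see Remark 2.1).

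Other analyses restrict the variation of the matrices. Variable metric splitting usually assumes summable variation [4], under which Gonçalves, Alves and Melo [5] proved a pointwise $O(1/\sqrt N)$ residual bound for proximal ADMM. Halpern-type methods [10, 11, 18] reach $O(1/N)$ with a fixed preconditioner. The recent framework of Jiang and Yoon [9] accelerates monotone inclusions with variable scalar steps and relative errors. Lower bounds are known for matrix-vector products [12, 13], for resolvents of general monotone operators [14], and for a class of fixed-penalty methods [3].

This leaves the question of how accurately (1.1) can be solved with a *prescribed, arbitrary* sequence $D_1,D_2,\dots$. We answer it in terms of positive numbers $a_k,b_k$ satisfying
$$0\prec D_k\preceq a_kI,\qquad C^TC\preceq b_kD_k,\tag{1.3}$$
and of the sum
$$\Phi_N(\varepsilon)=\sum_{k=1}^N\frac{\varepsilon}{\sqrt{(a_k+\varepsilon)(b_k+\varepsilon)}}.$$
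Condition (1.3) does not restrict the positive definite matrix $D_k$. It only says that $a_k\ge\|D_k\|$ and $b_k\ge\|CD_k^{-1}C^T\|$. Our results are the following.

1. Given $\varepsilon$ in advance and $a_k,b_k$ at iteration $k$, Algorithm 2.1 finds an $\varepsilon$-solution within $N$ iterations whenever $\Phi_N(\varepsilon)\ge1+\pi$. For constant bounds $a,b$, it needs at most
$$\Big\lceil \sqrt{ab}/\varepsilon+\pi\sqrt{\max\{a,b\}/\varepsilon}\,\Big\rceil\tag{1.4}$$
iterations, however the matrices vary.
2. In the worst case over all data satisfying (1.3), in all dimensions, every deterministic method needs $\Phi_N(\varepsilon)\ge1/2$, even if it knows $C$ completely. For bounded $a_k,b_k$, the iteration count of Algorithm 2.1 is asymptotically optimal, including the constant. If $a_k=b_k$ for all $k$, it is exactly optimal.
3. Given bounds $m_kI\preceq D_k\preceq M_kI$ and a bound on $\|C\|$, Algorithm 2.2 converges to a point of $\mathcal W^*$ whenever $\sum_k[(1+M_k)(1+1/m_k)]^{-1/2}=\infty$.

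The bound (1.4) is an improvement even for a fixed matrix $D$. Expressed in terms of $d_0$, the Halpern bound for a primal-dual preconditioner $\mathcal M=\begin{pmatrix}D&C^T\\C&Q\end{pmatrix}\succeq0$ is $\|\mathcal M\|/\varepsilon$ iterations (cf. [11]), and $\|\mathcal M\|\ge\max\{\|D\|,\|CD^{-1}C^T\|\}$. In the leading term of (1.4), this maximum is replaced by the geometric mean.

Section 2 motivates and states the algorithms, and Sect. 3 analyzes them. Section 4 constructs the worst-case examples. Section 5 concludes.

Throughout, $\mathcal W^*$ is assumed to be nonempty.

**Notation** Norms are Euclidean or spectral, and $\|z\|_D^2=\langle z,Dz\rangle$. The symbols $\preceq$ and $\prec$ refer to the semidefinite order of symmetric matrices. The conjugate of $\theta$ is $\theta^*$. A primal-dual vector $v$ has components $(v_z,v_\lambda)$. We write $\Lambda_k=\max\{a_k,b_k\}$.

## 2 Motivation and Algorithms

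Both methods of [8] access $f$ and $g$ only through subproblems of the form
$$p^k=\arg\min_p\Big\{\theta(p)-\langle\hat q^k,p\rangle+\tfrac12\|p-\hat p^k\|_{D_k}^2\Big\}.\tag{2.1}$$
In the notation of that paper, $D_k=\operatorname{diag}(A^TH_kA+R_k,\,H_k+S_k)$ for the first method and $D_k=\operatorname{diag}(R_k,S_k)$ for the second. Thus (2.1) splits into independent problems in $x$ and $y$. It also provides the subgradient
$$q^k=\hat q^k+D_k(\hat p^k-p^k)\in\partial\theta(p^k).\tag{2.2}$$
We regard $D_k$ as given and choose $\hat p^k$ and $\hat q^k$. Three known devices enter the choice:

- the multiplier predictor of Chen and Teboulle [2];
- the dual anchoring of Yoon, Kim, Suh and Ryu [20], whose analysis compares every iterate with the last one;
- Nesterov-type averaging, used for proximal steps by Güler [6] and for Lagrangian methods in [16, 19].

We use the averaging to rescale $D_k$. Extrapolating $p^k$ from an average by a factor $r_k$ has the effect of dividing $D_k$ by $r_k$. Extrapolating $q^k$ by a factor $s_k$ multiplies $D_k$ by $s_k$. In this way each iteration can balance $a_k$ against $b_k$. The extrapolated pairs need not lie in the graph of $\partial\theta$, but they satisfy a weighted monotonicity inequality, which is all that dual anchoring requires.

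**Algorithm 2.1**

Step 0: Take $w^0=(z^0,\lambda^0)$ and $\varepsilon>0$. Set $\sigma_0=1/\varepsilon$, $v^0=0$, $\bar p^0=z^0$, $\bar q^0=0$ and $k=1$.

Step 1 (*parameters*): Receive $D_k,a_k,b_k$ satisfying (1.3). Let $\eta_k$ be the largest $\eta\in(0,\sigma_{k-1}]$ such that
$$\eta^2a_kb_k\le1,\qquad \eta^2\Lambda_k\le\frac{\sigma_{k-1}(\sigma_0-\sigma_{k-1}+\eta)}{\sigma_0}.\tag{2.3}$$
Set $\sigma_k=\sigma_{k-1}-\eta_k$ and
$$\alpha_k=\frac{\eta_k}{\sigma_{k-1}},\quad\beta_k=\frac{\alpha_k\sigma_0}{\sigma_0-\sigma_k},\quad r_k=\max\{1,\eta_ka_k\},\quad s_k=\max\{1,\eta_kb_k\}.$$

Step 2 (*proximal step*): Compute
$$\begin{aligned}
\hat\lambda^k&=\lambda^{k-1}+\eta_k(Cz^{k-1}-c+v_\lambda^{k-1}),\\
\hat p^k&=\bar p^{k-1}+(z^{k-1}-\bar p^{k-1})/r_k,\\
\hat q^k&=\bar q^{k-1}+(v_z^{k-1}-C^T\hat\lambda^k-\bar q^{k-1})/s_k,
\end{aligned}$$
and obtain $p^k,q^k$ from (2.1)–(2.2). Then put
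$$\begin{aligned}
\tilde z^k&=\bar p^{k-1}+r_k(p^k-\bar p^{k-1}),\qquad \tilde q^k=\bar q^{k-1}+s_k(q^k-\bar q^{k-1}),\\
\tilde\lambda^k&=\lambda^{k-1}+\eta_k(C\tilde z^k-c+v_\lambda^{k-1}),\\
\tilde w^k&=(\tilde z^k,\tilde\lambda^k),\qquad u^k=(\tilde q^k+C^T\tilde\lambda^k,\ c-C\tilde z^k).
\end{aligned}$$

Step 3 (*direction step*): With $e^k=w^{k-1}-\tilde w^k$ and $h^k=u^k-v^{k-1}$, set
$$w^k=(z^k,\lambda^k)=w^{k-1}-\alpha_ke^k-2\alpha_k\sigma_kh^k,\qquad v^k=v^{k-1}+\alpha_kh^k,\tag{2.4}$$
$$\bar p^k=(1-\beta_k)\bar p^{k-1}+\beta_k\tilde z^k,\qquad\bar q^k=(1-\beta_k)\bar q^{k-1}+\beta_k\tilde q^k.\tag{2.5}$$
If $\sigma_k=0$, return $(p^k,\tilde\lambda^k,q^k)$. Otherwise increase $k$ by one and go to Step 1.

The number $\eta_k$ is explicit. It is the minimum of $\sigma_{k-1}$, $(a_kb_k)^{-1/2}$ and the positive root of the second relation in (2.3), taken as an equation. An iteration costs one parallel proximal step and two products with each of $C$ and $C^T$. The analysis does not use the block structure, so any number of blocks is allowed.

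To obtain a convergent infinite sequence, we place Algorithm 2.1 inside the hybrid proximal extragradient scheme of Solodov and Svaiter [17]. The regularization is assigned to auxiliary variables, so that the subproblems for $f$ and $g$ keep their prescribed matrices. For this method we assume that numbers $L\ge\|C\|$ and $m_k,M_k>0$ with $m_kI\preceq D_k\preceq M_kI$ are available.

**Algorithm 2.2**

Step 0: Set $\omega^0=w^0$ and $j=0$.

Step 1 (*proximal stage*): With $\mu=2^{-j}$ and $\omega=\omega^j$, apply Algorithm 2.1 with tolerance $\mu/9$ to
$$\begin{array}{ll}\min&\theta(z)+\frac\mu2\|z'-\omega_z\|^2+\langle\omega_\lambda,z''\rangle+\frac1{2\mu}\|z''\|^2\\[2pt] \text{s.t.}&Cz-z''=c,\quad z-z'=0,\end{array}\tag{2.6}$$
whose multipliers are denoted by $\lambda,\lambda'$. Start from $(z,z',z'',\lambda,\lambda')=(\omega_z,\omega_z,0,\omega_\lambda,0)$. Beginning with the first unused index $k$, use the matrices $\operatorname{diag}(D_k,m_kI,m_kI)$ and the bounds $a_k=M_k$, $b_k=(L^2+2)/m_k$.

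Step 2 (*direction step*): From the returned $z$, $\lambda$ and $q\in\partial\theta(z)$, form
$$\mathbf w^j=(z,\lambda),\qquad\mathbf u^j=(q+C^T\lambda,\ c-Cz),\qquad\omega^{j+1}=\omega^j-\mathbf u^j/\mu .$$
Increase $j$ by one and go to Step 1.

The subproblems in $z'$ and $z''$ have closed-form solutions.

**Remark 2.1** The convergence theorems of [8] need some restriction on the size of the matrices. In dimension one, take $A=0$, $f(x)=x^2/2$, $g=0$, $y^0=\lambda^0=0$, $R_k=2^k$ and relaxation factor $1$. The second method of [8] then gives $x^{k+1}=x^k/(1+2^{-k})$, which does not tend to the solution $0$ unless $x^0=0$.

## 3 Convergence Analysis

The operator
$$T(z,\lambda)=(\partial\theta(z)+C^T\lambda)\times\{c-Cz\}$$
is maximal monotone [15], and $\mathcal W^*=T^{-1}(0)$. We begin with two lemmas on Algorithm 2.1.

**Lemma 3.1** At every iteration:

(i) $\min\{r_k,s_k\}=1$, $\beta_kr_k\le1$ and $\beta_ks_k\le1$. If $k=1$ or $\sigma_k=0$, then $\beta_k=r_k=s_k=1$.

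(ii) $\langle h^k,e^k\rangle\ge\eta_k\|h^k\|^2$.

*Proof* The first inequality in (2.3) gives $\min\{r_k,s_k\}=1$, and the second reads $\beta_k\eta_k\Lambda_k\le1$. Moreover,
$$1-\beta_k=\frac{\sigma_k(\sigma_0-\sigma_{k-1})}{\sigma_{k-1}(\sigma_0-\sigma_k)}\ge0,\tag{3.1}$$
and this expression vanishes if $k=1$ or $\sigma_k=0$. This proves (i).

By Step 2 and (2.2), we have $e_z^k=r_k(\hat p^k-p^k)$ and
$$\tilde q^k-v_z^{k-1}+C^T\hat\lambda^k=s_k(q^k-\hat q^k)=\frac{s_k}{r_k}D_ke_z^k .$$
Also $\tilde\lambda^k-\hat\lambda^k=-\eta_kCe_z^k$ and $e_\lambda^k=\eta_kh_\lambda^k$. Hence $h^k=K_ke^k$, where
$$K_k=\operatorname{diag}\Big(\frac{s_k}{r_k}D_k-\eta_kC^TC,\ \eta_k^{-1}I\Big).$$
Since $\eta_k^2a_kb_k\le1$, we have $\eta_kb_kr_k\le s_k$ and $\eta_ka_ks_k\le r_k$. By (1.3), it follows that $0\preceq K_k\preceq\eta_k^{-1}I$. Thus $K_k\succeq\eta_kK_k^2$, which gives (ii). ∎

The next lemma replaces monotonicity for the extrapolated pairs.

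**Lemma 3.2** Let $q\in\partial\theta(p)$. If $\sigma_n>0$, then
$$\sum_{k=1}^n\Big(\frac1{\sigma_k}-\frac1{\sigma_{k-1}}\Big)\langle\tilde q^k-q,\tilde z^k-p\rangle\ge0 .$$

*Proof* The functions
$$\phi=\theta-\theta(p)-\langle q,\cdot-p\rangle,\qquad\psi=\theta^*-\theta^*(q)-\langle p,\cdot-q\rangle$$
are convex and nonnegative. We have $q^k-q\in\partial\phi(p^k)$ and $p^k-p\in\partial\psi(q^k)$, and Fenchel's equality gives
$$\phi(p^k)+\psi(q^k)=\langle q^k-q,p^k-p\rangle.\tag{3.2}$$
By (2.5),
$$\bar p^k=(1-\beta_kr_k)\bar p^{k-1}+\beta_kr_kp^k,\qquad\bar q^k=(1-\beta_ks_k)\bar q^{k-1}+\beta_ks_kq^k.$$
By Lemma 3.1(i), these are convex combinations, and $(\bar p^1,\bar q^1)=(\tilde z^1,\tilde q^1)=(p^1,q^1)$. Hence $E_k=\phi(\bar p^k)+\psi(\bar q^k)$ is finite for $k\ge1$, and $E_1=\langle\tilde q^1-q,\tilde z^1-p\rangle$.

Let $k\ge2$. Convexity and the identity $\tilde z^k-p^k=(r_k-1)(p^k-\bar p^{k-1})$ give
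$$\begin{aligned}
\phi(\bar p^k)&\le(1-\beta_k)\phi(\bar p^{k-1})+\beta_k\big[\phi(p^k)+(r_k-1)(\phi(p^k)-\phi(\bar p^{k-1}))\big]\\
&\le(1-\beta_k)\phi(\bar p^{k-1})+\beta_k\big[\phi(p^k)+\langle q^k-q,\tilde z^k-p^k\rangle\big].
\end{aligned}$$
In the same way,
$$\psi(\bar q^k)\le(1-\beta_k)\psi(\bar q^{k-1})+\beta_k\big[\psi(q^k)+\langle\tilde q^k-q^k,p^k-p\rangle\big].$$
One of $r_k,s_k$ equals $1$, so $\langle\tilde q^k-q^k,\tilde z^k-p^k\rangle=0$. Adding the two estimates and using (3.2), we obtain
$$E_k\le(1-\beta_k)E_{k-1}+\beta_k\langle\tilde q^k-q,\tilde z^k-p\rangle.$$
Put $G_k=1/\sigma_k-1/\sigma_0$. By (3.1), $(1-\beta_k)G_k=G_{k-1}$. Multiplying by $G_k$ and summing shows that the sum in the lemma is at least $G_nE_n\ge0$. ∎

### 3.1 Accuracy and complexity of Algorithm 2.1

**Theorem 3.1** If Algorithm 2.1 stops at iteration $N$, then $v^N\in T(w^N)$ and
$$\|v^N\|^2\le\varepsilon\langle v^N,w^0-w^N\rangle.\tag{3.3}$$
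The returned triple is an $\varepsilon$-solution.

*Proof* Since $\sigma_N=0$, we have $\alpha_N=r_N=s_N=1$. Therefore $w^N=\tilde w^N=(p^N,\tilde\lambda^N)$, $\tilde q^N=q^N$ and $v^N=u^N\in T(w^N)$.

We use a variable-step form of the potential in [20]. For $0\le k<N$, put
$$X_k=w^k-w^N,\qquad V_k=v^k-v^N,\qquad\Psi_k=\|V_k\|^2+\frac{\langle V_k,X_k\rangle}{\sigma_k}.$$
Fix $1\le k<N$, and write $X,V,\alpha,e,h$ for $X_{k-1},V_{k-1},\alpha_k,e^k,h^k$. By (2.4),
$$\Psi_k=\|V\|^2-\alpha^2\|h\|^2+\frac1{\sigma_k}\langle V+\alpha h,X-\alpha e\rangle .$$
Insert the identity
$$\langle V+\alpha h,X-\alpha e\rangle=(1-\alpha)\langle V,X\rangle+\alpha\langle V+h,X-e\rangle+\alpha(1-\alpha)\langle h,e\rangle$$
and use $\sigma_k=(1-\alpha)\sigma_{k-1}$. This gives
$$\Psi_k-\Psi_{k-1}=\Big(\frac1{\sigma_k}-\frac1{\sigma_{k-1}}\Big)\langle V+h,X-e\rangle+\frac{\alpha}{\sigma_{k-1}}\big(\langle h,e\rangle-\eta_k\|h\|^2\big).\tag{3.4}$$
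The last term is nonnegative by Lemma 3.1(ii). In the first, the terms containing $C$ cancel:
$$\langle V+h,X-e\rangle=\langle u^k-u^N,\tilde w^k-\tilde w^N\rangle=\langle\tilde q^k-q^N,\tilde z^k-p^N\rangle.$$
Summing (3.4) and applying Lemma 3.2 with $(p,q)=(p^N,q^N)$ yields $\Psi_0\le\Psi_{N-1}$. This is trivial if $N=1$.

Next, $V_{N-1}=-h^N$, $X_{N-1}=e^N$ and $\sigma_{N-1}=\eta_N$. Hence $\Psi_{N-1}\le0$ by Lemma 3.1(ii). So $\Psi_0\le0$, which is (3.3).

Finally, $\langle v^N,w^N-w^*\rangle\ge0$ for all $w^*\in\mathcal W^*$. Thus (3.3) gives $\|v^N\|^2\le\varepsilon\langle v^N,w^0-w^*\rangle$, and $\|v^N\|\le\varepsilon d_0$ follows. ∎

**Theorem 3.2** Let $\{D_k\}$ be any sequence satisfying (1.3).

(i) If $\Phi_N(\varepsilon)\ge1+\pi$, then Algorithm 2.1 returns an $\varepsilon$-solution within $N$ iterations.

(ii) If $\sqrt{a_kb_k}\le\chi$ and $\Lambda_k\le\Lambda$ for all $k$, then it does so within $\lceil\chi/\varepsilon+\pi\sqrt{\Lambda/\varepsilon}\,\rceil$ iterations.

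*Proof* Suppose that $\sigma_n>0$. For each $k\le n$, one of the inequalities (2.3) holds with equality at $\eta_k$. Let $I_1$ be the set of indices $k\le n$ at which the first does, and let $I_2$ contain the others. We claim that
$$\sum_{k\in I_1}\frac{\varepsilon}{\sqrt{a_kb_k}}<1,\qquad\sum_{k\in I_2}\sqrt{\frac{\varepsilon}{\Lambda_k}}<\pi.\tag{3.5}$$
The first inequality follows from $\sum_{k\le n}\eta_k<\sigma_0$.

For the second, write $\sigma_k=\sigma_0\cos^2\vartheta_k$ with $0=\vartheta_0<\dots<\vartheta_n<\pi/2$. Fix $k\in I_2$, and put $t=\sin\vartheta_k\cos\vartheta_{k-1}$ and $t'=\cos\vartheta_k\sin\vartheta_{k-1}$. Then $t>t'\ge0$ and $t-t'=\sin(\vartheta_k-\vartheta_{k-1})$. Equality in the second relation of (2.3) gives
$$t\sqrt{\sigma_0/\Lambda_k}=\eta_k=\sigma_0(t^2-t'^2)\le2\sigma_0t\,(\vartheta_k-\vartheta_{k-1}).$$
Hence $\sqrt{\varepsilon/\Lambda_k}\le2(\vartheta_k-\vartheta_{k-1})$, and summation proves (3.5).

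The $k$-th term of $\Phi_n(\varepsilon)$ is at most $\min\{\varepsilon/\sqrt{a_kb_k},\sqrt{\varepsilon/\Lambda_k}\}$. Thus $\sigma_n>0$ implies $\Phi_n(\varepsilon)<1+\pi$. Under the assumptions of (ii), it also implies
$$n=|I_1|+|I_2|<\chi/\varepsilon+\pi\sqrt{\Lambda/\varepsilon}.$$
Both statements now follow from Theorem 3.1. ∎

**Remark 3.1** Let $C\ne0$ and $D_k=\rho_kI$, where $\rho_k$ varies arbitrarily in a compact subset of $(0,\infty)$. With $a_k=\rho_k$ and $b_k=\|C\|^2/\rho_k$, the bound is $\|C\|/\varepsilon+O(\varepsilon^{-1/2})$. Neither the size nor the oscillation of the proximal parameters affects the leading term.

### 3.2 Global convergence of Algorithm 2.2

**Theorem 3.3** Suppose that $m_kI\preceq D_k\preceq M_kI$ with $m_k>0$, and that
$$\sum_{k=1}^\infty\frac1{\sqrt{(1+M_k)(1+1/m_k)}}=\infty.\tag{3.6}$$
Then every stage of Algorithm 2.2 is finite, and $\{\mathbf w^j\}$ and $\{\omega^j\}$ converge to the same point of $\mathcal W^*$. The residuals $\mathbf u^j\in T(\mathbf w^j)$ satisfy $\|\mathbf u^j\|\le\sqrt3\,2^{-j}d_0$ and $2^j\|\mathbf u^j\|\to0$.

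If $M_k$ and $1/m_k$ are bounded, the latest residual available after $k$ proximal steps is $o(1/k)$.

*Proof* The constraint matrix of (2.6) has squared norm $\|C\|^2+2$, so the chosen $a_k,b_k$ satisfy (1.3) for that problem. For $\varepsilon\le1$,
$$(a_k+\varepsilon)(b_k+\varepsilon)\le(L^2+2)(1+M_k)(1+1/m_k).$$
Every tail of (3.6) diverges, so each stage stops by the proof of Theorem 3.2(i).

Fix a stage and omit the index $j$, writing $\omega^+=\omega^{j+1}$. Let $w_\mu=(z_\mu,\lambda_\mu)$ be the zero of the maximal, strongly monotone operator $T+\mu(\cdot-\omega)$. The KKT residual of (2.6) has the components
$$\begin{gathered}
t_1=q+C^T\lambda+\lambda',\qquad t_2=\mu(z'-\omega_z)-\lambda',\qquad t_3=\omega_\lambda+z''/\mu-\lambda,\\
t_4=c-Cz+z'',\qquad t_5=z'-z .
\end{gathered}$$
For a suitable $q\in\partial\theta(z_\mu)$, they vanish at
$$\big(z_\mu,\ z_\mu,\ \mu(\lambda_\mu-\omega_\lambda),\ \lambda_\mu,\ \mu(z_\mu-\omega_z)\big).$$
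Since $\mu\le1$, this saddle point lies within distance $\sqrt3\|w_\mu-\omega\|$ of the starting point. At the returned point,
$$\mu(\mathbf w-\omega^+)=\mathbf u+\mu(\mathbf w-\omega)=(t_1+t_2-\mu t_5,\ t_4-\mu t_3).\tag{3.7}$$
The right-hand side has norm at most $\sqrt3\|(t_1,\dots,t_5)\|$. Theorem 3.1 with tolerance $\mu/9$ therefore gives
$$\|\mathbf w-\omega^+\|\le\tfrac13\|w_\mu-\omega\|.$$
By (3.7) and strong monotonicity, $\|\mathbf w-w_\mu\|\le\|\mathbf w-\omega^+\|$. The triangle inequality then yields
$$\|\mathbf w-\omega^+\|\le\tfrac12\|\mathbf w-\omega\|.$$

Consequently, for every $w^*\in\mathcal W^*$,
$$\begin{aligned}
\|\omega^+-w^*\|^2-\|\omega-w^*\|^2&=\|\omega^+-\mathbf w\|^2-\|\omega-\mathbf w\|^2-\tfrac2\mu\langle\mathbf u,\mathbf w-w^*\rangle\\
&\le-\tfrac34\|\omega-\mathbf w\|^2 .
\end{aligned}\tag{3.8}$$
Thus $\{\omega^j\}$ is bounded and $\sum_j\|\omega^j-\mathbf w^j\|^2\le\frac43d_0^2$. Both residual estimates follow from
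$$2^j\|\mathbf u^j\|=\|\omega^j-\omega^{j+1}\|\le\tfrac32\|\omega^j-\mathbf w^j\|.$$
The graph of $T$ is closed, so every accumulation point of $\{\omega^j\}$ belongs to $\mathcal W^*$. Applying (3.8) to one of them shows that $\{\omega^j\}$, and hence $\{\mathbf w^j\}$, converges to it.

In the bounded case, Theorem 3.2(ii) shows that stages $0,\dots,j+1$ use $O(2^j)$ proximal steps. If $j$ is the last stage completed after $k$ steps, then $2^{-j}=O(1/k)$, and so $\|\mathbf u^j\|=o(1/k)$. ∎

Condition (3.6) holds, for example, if $\inf_k m_k>0$ and $M_k=O(k^2)$, or if $\sup_k M_k<\infty$ and $1/m_k=O(k^2)$.

## 4 Worst-Case Examples

An *$N$-step method* is a deterministic procedure that knows $A,B,c,w^0$ and all the matrices $D_k$. At step $k\le N$ it submits a vector $\ell^k$. It receives the unique pair $(p,q)$ with
$$q\in\partial\theta(p),\qquad D_kp+q=\ell^k,$$
together with the value $\theta(p)$. This is subproblem (2.1) with arbitrary $\hat p^k,\hat q^k$. The method finally outputs a triple $(z,\lambda,q)$. Its other computations are unrestricted.

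We use a resisting oracle, in the tradition of [12–14]. Here the constraint matrix is known and the metric changes between queries, so the construction is carried out entirely within the objective.

**Theorem 4.1** Let $L,\varepsilon>0$, and let $a_k,b_k>0$ satisfy $a_kb_k\ge L^2$. Suppose that, for some $\mu\ge0$,
$$\sum_{k=1}^N\frac{\varepsilon+\mu}{\sqrt{(a_k+\mu)(b_k+\mu)}}<1.\tag{4.1}$$
Let $n\ge2N+3$, $x=(x_1,x_2)\in\mathbb R^n\times\mathbb R^n$ and $y\in\mathbb R^n$. Let $g$ be the indicator function of $\{0\}$, and take
$$Ax=Lx_2,\quad B\in\{0,-I\},\quad c=0,\quad w^0=0,\quad D_k=\operatorname{diag}\big(a_kI,\ (L^2/b_k)I,\ a_kI\big).$$
Then, for every $N$-step method, there is a closed proper convex $f$ with $\mathcal W^*\ne\emptyset$ for which the output is not an $\varepsilon$-solution.

For $B=0$, these data satisfy $\|C\|=L$ and (1.3).

*Proof* *Reductions.* Queries to $g$ give no information about $f$, and an $\varepsilon$-solution must have $y=0$. We seek $f$ in the form $f(x)=F(x_1,Lx_2)$. After a known rescaling of the submitted vector, query $k$ asks for the pair $(X,Y)$ with $Y\in\partial F(X)$ and a prescribed value of
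$$(a_kX_1+Y_1,\ X_2/b_k+Y_2).\tag{4.2}$$
The residual in (1.2) is at least $\|(Y_1,X_2)\|$. A pair with $(Y_1,X_2)=0$ gives the saddle point $x=(X_1,0)$, $y=0$, $\lambda=-Y_2$, whose norm is $\|(X_1,Y_2)\|$.

By continuity, we may assume $\mu>0$. Put $\gamma_k=[(a_k+\mu)(b_k+\mu)]^{-1/2}$. For this proof only, choose $a_{N+1},b_{N+1}$ so large and $\gamma_0>0$ so small that
$$\Gamma:=\sum_{k=0}^{N+1}\gamma_k<\frac1{\varepsilon+\mu}.\tag{4.3}$$
Append a query number $N+1$, whose prescribed value is (4.2) evaluated at the output pair. If that pair is in the graph of $\partial F$, it is the answer to this query. It therefore suffices to bound the residual of the last answer.

We parametrize the answers by pairs $(p,q)\in\mathbb R^{2n}\times\mathbb R^{2n}$ through
$$X=(p_1,\ p_2+\mu q_2),\qquad Y=(q_1+\mu p_1,\ q_2).\tag{4.4}$$
Query $k$ then takes the form
$$\Delta_kp+q=\ell,\qquad\Delta_k=\operatorname{diag}\big((a_k+\mu)I,\ (b_k+\mu)^{-1}I\big),\tag{4.5}$$
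where $\ell$ is determined by the submitted vector.

*The invariant.* Let $H_1=\mathbb R^n\times\{0\}$ and $H_2=\{0\}\times\mathbb R^n$. Choose unit vectors $e_0\in H_1$ and $e_0'\in H_2$, and put $o=\gamma_0^{-1/2}e_0'$ and $o'=\gamma_0^{-1/2}e_0$. We maintain a subspace $V=V_1\oplus V_2$ with $V_i\subset H_i$, subspaces $U,W\subset V$, and two-column matrices
$$P=[\,o+\xi,\ \xi'\,],\qquad Q=[\,\zeta,\ o'+\zeta'\,],\qquad\xi,\xi'\in V_1,\quad\zeta,\zeta'\in V_2,$$
such that
$$U\perp W,\quad\dim U+\dim W=\dim V-2,\quad P^TQ=I_2,\quad Q^TU=\{0\},\quad P^TW=\{0\}.\tag{4.6}$$
Initially, $V=\operatorname{span}\{e_0,e_0'\}$, $U=W=\{0\}$, $\xi=\zeta'=0$, $\xi'=\sqrt{\gamma_0}\,e_0$ and $\zeta=\sqrt{\gamma_0}\,e_0'$.

*Answering query $k$.* First enlarge each $V_i$ by at most one dimension so that $\ell\in V$. Add to $W$ the orthogonal complement of the old $V$ in the new one. This preserves (4.6).

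Put $\kappa=\sqrt{(a_k+\mu)/(b_k+\mu)}$. Since $\Delta_kV=V$, the formula
$$(u,w,h)\mapsto\Delta_k(u+Ph)+w+\kappa Qh$$
defines a linear map from $U\times W\times\mathbb R^2$ to $V$. By (4.6), the inner product of the image with $u+Ph$ equals $\|u+Ph\|_{\Delta_k}^2+\kappa\|h\|^2$. The map is therefore injective, and it is bijective by the dimension count. Let $(u,w,h)$ be the preimage of $\ell-\Delta_ko-o'$, and write $h=t\nu$ with $t\ge0$ and $\|\nu\|=1$.

Choose unit vectors $e\in H_1$ and $e'\in H_2$ orthogonal to $V$, and set
$$d=\frac{\gamma_ke+e'}{\sqrt{2\gamma_k}},\qquad d'=\frac{e+\gamma_ke'}{\sqrt{2\gamma_k}},\qquad u_+=P\nu+d,\qquad w_+=Q\nu-d'.$$
Then $\Delta_kd=\kappa d'$ and $\langle d,d'\rangle=1$. Hence
$$p=o+u+tu_+,\qquad q=o'+w+t\kappa w_+$$
satisfy (4.5). We answer with (4.4) and the function value $\langle o',p\rangle+\frac\mu2\|(p_1,q_2)\|^2$.

Now add $u_+$ to $U$, $w_+$ to $W$, and $e,e'$ to $V$. Replace $P$ and $Q$ by
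$$P_+=P+\sqrt{2\gamma_k}\,e\nu^T,\qquad Q_+=Q-\sqrt{2\gamma_k}\,e'\nu^T .$$
We have $\langle u_+,w_+\rangle=1-1=0$, $P_+^Tw_+=\nu-\nu=0$ and $Q_+^Tu_+=\nu-\nu=0$. The remaining relations in (4.6) follow from the old ones, because $e$ and $e'$ are orthogonal to each other and to the old $V$.

In this update, each of $\|\xi\|^2+\|\zeta'\|^2$ and $\|\xi'\|^2+\|\zeta\|^2$ increases by $2\gamma_k$. Each $V_i$ gains at most two dimensions per query, so $n\ge2N+3$ suffices. After the last query,
$$\|\xi\|^2+\|\zeta'\|^2\le2\Gamma,\qquad\|\xi'\|^2+\|\zeta\|^2\le2\Gamma.\tag{4.7}$$

*The objective.* Let $\bar U=U+\operatorname{span}\{o+\xi\}$ and $\mathcal G=(o+\bar U)\times(o'+\bar U^\perp)$. By (4.6), $\bar U^\perp$ contains $W$ and $o'+\zeta'$. Thus $\mathcal G$ contains all the pairs $(p,q)$ used above, as well as $(-\xi,-\zeta')$. Define
$$F(X)=\frac\mu2\|X_1\|^2+\min\Big\{\langle o',p\rangle+\frac1{2\mu}\|X_2-p_2\|^2:\ p\in o+\bar U,\ p_1=X_1\Big\}.$$
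This is a convex quadratic function on an affine subspace, and $+\infty$ elsewhere. In particular, it is closed and proper.

Let $(p,q)\in\mathcal G$, and let $(X,Y)$ be given by (4.4). For any $X'$ and any $p'\in o+\bar U$ with $p_1'=X_1'$,
$$\begin{aligned}
\tfrac\mu2\|X_1'\|^2-\tfrac\mu2\|X_1\|^2&\ge\langle\mu p_1,X_1'-X_1\rangle,\\
\langle o',p'\rangle-\langle o',p\rangle&=\langle q,p'-p\rangle,\\
\tfrac1{2\mu}\|X_2'-p_2'\|^2-\tfrac1{2\mu}\|X_2-p_2\|^2&\ge\langle q_2,X_2'-X_2-p_2'+p_2\rangle .
\end{aligned}$$
The right-hand sides sum to $\langle Y,X'-X\rangle$. Hence $p$ attains the minimum defining $F(X)$, and $Y\in\partial F(X)$. All the answers, including the function values, are therefore correct for $F$.

*Distance and residual.* For $(p,q)\in\mathcal G$, write $\tau=(p_1,q_2)$ and $\varrho=(q_1,p_2)$. Then $(X_1,Y_2)=\tau$ and $(Y_1,X_2)=\varrho+\mu\tau$. Let $\tau^*$ be the value of $\tau$ at $(-\xi,-\zeta')$, so that $\|\tau^*\|\le\sqrt{2\Gamma}$ by (4.7). Since $p+\xi\in\bar U$ and $q+\zeta'\in\bar U^\perp$, we have
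$$\langle\varrho,\tau-\tau^*\rangle=0\quad\text{on }\mathcal G.\tag{4.8}$$

Minimizing $\langle o',p\rangle+\frac\mu2\|p_1\|^2+\frac1{2\mu}\|p_2\|^2$ over $o+\bar U$ produces a pair in $\mathcal G$ with $\varrho=-\mu\tau$. This pair gives a saddle point, and (4.8) shows that its norm is at most $\|\tau^*\|$. Thus $\mathcal W^*\neq\emptyset$ and $d_0\le\sqrt{2\Gamma}$.

The last answer has $p\in o+U$ and $q\in o'+W$. By (4.6), $\langle p,\zeta\rangle=\langle q,\xi'\rangle=1$. Since $\zeta\in H_2$ and $\xi'\in H_1$, the Cauchy–Schwarz inequality and (4.7) give $\|\varrho\|\ge2/\sqrt{2\Gamma}$. By (4.8), $\langle\varrho,\varrho+\mu\tau\rangle=\|\varrho\|^2+\mu\langle\varrho,\tau^*\rangle$. Using (4.3), we conclude that
$$\|(Y_1,X_2)\|\ge\|\varrho\|-\mu\|\tau^*\|\ge\Big(\frac1\Gamma-\mu\Big)\sqrt{2\Gamma}>\varepsilon\sqrt{2\Gamma}\ge\varepsilon d_0 .$$
The output is therefore not an $\varepsilon$-solution. ∎

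To compare the bounds, fix $L>0$ and positive sequences with $a_kb_k\ge L^2$. This inequality is forced by (1.3) when $\|C\|=L$. Let $\mathcal N(\varepsilon)$ be the least $N$, possibly $\infty$, for which an $N$-step method finds an $\varepsilon$-solution of every problem (1.1) with $\mathcal W^*\ne\emptyset$, $\|C\|\le L$ and (1.3), in every dimension. Let $N_{\rm alg}(\varepsilon)$ be the number of iterations of Algorithm 2.1, which depends only on $\varepsilon$ and the two sequences. Clearly $\mathcal N(\varepsilon)\le N_{\rm alg}(\varepsilon)$.

**Corollary 4.1**

(i) For every $\varepsilon>0$,
$$\inf\{N:\Phi_N(\varepsilon)\ge\tfrac12\}\le\mathcal N(\varepsilon)\le\inf\{N:\Phi_N(\varepsilon)\ge1+\pi\},$$
and $N_{\rm alg}(44\varepsilon)\le\mathcal N(\varepsilon)$.

(ii) $\mathcal N(\varepsilon)$ is finite for all $\varepsilon>0$ if and only if $\sum_k[(1+a_k)(1+b_k)]^{-1/2}=\infty$.

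(iii) If $\{a_k\}$ and $\{b_k\}$ are bounded, then $N_{\rm alg}(\varepsilon)=(1+O(\sqrt\varepsilon))\,\mathcal N(\varepsilon)$ as $\varepsilon\to0$.

(iv) If $a_k=b_k$ for all $k$, then $N_{\rm alg}(\varepsilon)=\mathcal N(\varepsilon)$ for all $\varepsilon>0$.

*Proof* (i) The two bounds are Theorem 4.1 with $\mu=\varepsilon$ and Theorem 3.2(i). If Algorithm 2.1 with tolerance $44\varepsilon$ has not stopped after $N$ iterations, then (3.5) gives $\Phi_N(\varepsilon)<1/44+\pi/\sqrt{44}<1/2$. Hence $N<\mathcal N(\varepsilon)$.

(ii) The series is $\Phi_\infty(1)$. If it diverges, use (i) and $\Phi_N(\varepsilon)\ge\min\{1,\varepsilon\}\Phi_N(1)$. Suppose that it converges. Each term of $\Phi_\infty(\varepsilon)$ decreases to zero as $\varepsilon\downarrow0$, so dominated convergence gives $\Phi_\infty(\varepsilon)<1/2$ for small $\varepsilon$. Then $\mathcal N(\varepsilon)=\infty$.

(iii) Theorem 4.1 with $\mu=0$ gives
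$$\mathcal N(\varepsilon)\ge N_*:=\inf\Big\{N:\sum_{k\le N}(a_kb_k)^{-1/2}\ge1/\varepsilon\Big\}\ge L/\varepsilon .$$
Let $\Lambda=\sup_k\Lambda_k$. If $n\ge N_*$ and $\sigma_n>0$, then (3.5) implies
$$\frac1\varepsilon+\frac{n-N_*}{\Lambda}\le\sum_{k\le n}(a_kb_k)^{-1/2}<\frac1\varepsilon+\frac{|I_2|}{L}<\frac1\varepsilon+\frac\pi L\sqrt{\frac\Lambda\varepsilon}.$$
Thus $N_{\rm alg}(\varepsilon)\le N_*+O(\varepsilon^{-1/2})$.

(iv) The bound $\mathcal N(\varepsilon)\ge N_*$ does not require boundedness. By (3.1), $\beta_k\le1$ for every trial value $\eta\in(0,\sigma_{k-1}]$. When $a_k=b_k$, the first inequality in (2.3) therefore implies the second. Hence $\eta_k=\min\{\sigma_{k-1},1/a_k\}$ and $N_{\rm alg}(\varepsilon)=N_*$. ∎

**Remark 4.1** Corollary 4.1 concerns the class (1.1). The case $B=-I$ of Theorem 4.1 has the constraint $Ax=y$ of [8]. There, $\|CD_k^{-1}C^T\|=b_k+1/a_k\le(1+L^{-2})b_k$. In terms of these exact norms, the necessary conditions $\Phi_N(\varepsilon)\ge1/2$ and $\varepsilon\sum_{k\le N}(a_kb_k)^{-1/2}\ge1$ remain valid for those examples after their right-hand sides are divided by $\sqrt{1+\|A\|^{-2}}$. This factor is at most $\sqrt2$ when $\|A\|\ge1$.

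## 5 Conclusion

The parallel subproblems of Huang and Liu can be accelerated without any relation between consecutive proximal matrices. For given bounds $a_k,b_k$, the sum $\Phi_N(\varepsilon)$ governs the worst-case accuracy of deterministic methods, and Algorithm 2.1 attains that accuracy within an absolute factor. Its iteration count is asymptotically optimal for bounded sequences and exactly optimal when $a_k=b_k$. Algorithm 2.2 converges globally under (3.6), with no uniform bounds on the matrices.

These guarantees concern the new explicit steps rather than the original iterations of [8], and they require the stated norm estimates. The lower bounds use a dimension that grows with $N$. The best constant in the $\varepsilon^{-1/2}$ term remains open.
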